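# On the typical distance between the eigenvalue and geometric mean ranking vectors at a given inconsistency level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method and the geometric mean method may assign different priorities to an inconsistent pairwise comparison matrix. Known estimates in terms of inconsistency bound the difference only from above. This work determines the difference asymptotically for almost all matrices. We fix a positive bound on Koczkodaj's or Saaty's index, prescribe the geometric mean vector, and draw the logarithms of the comparisons uniformly under these conditions. As the number $n$ of alternatives tends to infinity, the logarithmic ratios of the two priority vectors behave, up to a common shift and simultaneously for all alternatives, like independent normal variables with standard deviation $(\tau+o(1))/\sqrt n$. The constant $\tau>0$ is given explicitly for each index. This yields exact asymptotics for the compatibility indices and, when the largest priority tends to zero, for the Manhattan distance.

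**Keywords:** pairwise comparisons, eigenvalue method, geometric mean method, inconsistency, central limit theorem

## 1. Introduction

Two procedures dominate the calculation of priorities from pairwise comparisons: Saaty's eigenvalue method (EVM) [14] and the geometric mean method (GMM) [2]. They agree on consistent data, and simulations show that they stay close when inconsistency is low [4, 5]. Genest and Rivest [3] compared them statistically under small random errors. On the other hand, Tran [16] showed that for four or more alternatives they can produce any two orders.

Kułakowski, Mazurek and Strada [10] bounded the distance between the two vectors in terms of Koczkodaj's index. Their simulated distances were far below the bound and appeared to be limited from below as well, and they asked for better estimates. A follow-up [12] derived a sufficient condition for identical orders and found it very restrictive.

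It is also suggested in [10] that inconsistency forces the vectors to differ. This cannot hold for every matrix, since an inconsistent circulant matrix receives equal priorities from both methods. A two-sided relationship between distance and inconsistency can therefore hold only for most matrices.

The present article establishes such a relationship, for both Koczkodaj's and Saaty's index, when the inconsistency level is fixed and $n\to\infty$. "Most" refers to volume in logarithmic coordinates. No independence of errors is assumed, and the dependence created by the inconsistency bound is the main difficulty. For Saaty's index it changes the answer.

The closest earlier work in method is the study of random metric spaces by Kozma, Meyerovitch, Peled and Samotij [9]. Our auxiliary Lemma 4 adapts their entropy argument. That argument describes individual entries, whereas the difference between EVM and GMM lies in the much smaller fluctuations of row averages. We identify these using Klartag's Poincaré inequality [7], Stein's method [15] and the Brunn–Minkowski inequality.

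Section 2 introduces the notation. Section 3 states and proves the main theorem. Section 4 translates it into distances between rankings, and Section 5 is a summary.

## 2. Preliminaries

### 2.1. PC matrices and priority deriving methods

A pairwise comparison (PC) matrix is a positive $n\times n$ matrix $\mathbf C=[c_{ij}]$ with $c_{ij}c_{ji}=1$. The EVM vector $w$ is its Perron eigenvector, with eigenvalue $\lambda$. The GMM vector $g$ has $g_i$ proportional to $(\prod_l c_{il})^{1/n}$. Both are scaled to sum to $1$.

Equip the skew-symmetric matrices with the norm $|A|^2=\sum_{i<j}a_{ij}^2$. Those with zero row sums form a subspace $H$ of dimension $D=\binom{n-1}{2}$. The orthogonal projection onto $H$ is

$$(\Pi A)_{ij}=a_{ij}-\bar a_i+\bar a_j=\frac1n\sum_l(a_{ij}+a_{jl}+a_{li}),\tag{1}$$

where $\bar a_i$ is the mean of row $i$. It preserves the *triad sums* $a_{ij}+a_{jl}+a_{li}$ and the spectrum of $[e^{a_{ij}}]$.

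Every PC matrix has a unique representation

$$c_{ij}=\frac{g_i}{g_j}\,e^{x_{ij}},\qquad X=[x_{ij}]\in H.$$

We call the $x_{ij}$ *residuals*. If $u$ is the Perron vector of $[e^{x_{ij}}]$, then $w_i$ is proportional to $g_iu_i$.

### 2.2. Inconsistency

The indices of Koczkodaj [8] and Saaty [14] depend on $X$ alone:

$$KI=1-\exp\Big(-\max_{i,j,l}|x_{ij}+x_{jl}+x_{li}|\Big),\qquad CI=\frac{\lambda-n}{n-1}.$$

**Definition 1.** For each $n$ prescribe any GMM vector $g$.

- In *Model K* we fix $\kappa\in(0,1)$ and draw $X$ uniformly from $\{X\in H: KI\le1-\kappa\}$. We put $h=-\frac13\ln\kappa$, so all triad sums lie in $[-3h,3h]$.
- In *Model S* we fix $\gamma>0$ and draw $X$ uniformly from $\{X\in H: CI\le\gamma\}$.

Both sets are invariant under relabelling the alternatives. Both are convex, the second because $\lambda$ is a convex function of $X$ [6]. By (1), $|x_{ij}|\le3h$ in Model K. In Model S we have $|x_{ij}|\le3\ln\lambda$, since $\lambda^3\ge c_{ij}c_{jl}c_{li}$.

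With each model we associate a probability law $\nu$ on $\mathbb R$, and write $\langle f\rangle=\int f\,d\nu$ and $m=\langle e^x\rangle$.

- In Model K, $\nu$ is uniform on $[-h,h]$, so $m=(\sinh h)/h$.
- In Model S, $\nu=\nu_\theta$ has density proportional to $e^{-\theta\cosh x}$, where $\theta>0$ is determined by $m=1+\gamma$. This is possible because the mean of $\cosh x$ decreases strictly from $\infty$ to $1$ as $\theta$ grows.

In Model S, integration by parts gives

$$\langle x\sinh x\rangle=\frac1\theta,\qquad\langle\sinh^2x\rangle=\frac m\theta,\qquad V:=\operatorname{Var}_\nu(\cosh x)=1+\frac m\theta-m^2.\tag{2}$$

### 2.3. Comparing ranking vectors

Following [10], put

$$\beta_{ij}=\frac{w_i}{w_j}\cdot\frac{g_j}{g_i}=\frac{u_i}{u_j}.$$

The index $\mathit{comp}$ is the mean of all $n^2$ numbers $\beta_{ij}$, and $\mathit{compmax}$ is their maximum. The indices $\overline{\mathit{comp}}$ and $\underline{\mathit{comp}}$ are the means over $i<j$ of $\max\{\beta_{ij},\beta_{ji}\}$ and $\min\{\beta_{ij},\beta_{ji}\}$. The Manhattan distance is $MD=\sum_i|w_i-g_i|$.

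### 2.4. Probabilistic notation

Constants may depend on $\kappa$ or $\gamma$, and $n$ is always large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le n^\varepsilon y$ w.o.p. for each $\varepsilon>0$. Such estimates are uniform in the indices.

If $|Y|$ and $1/y$ are bounded by powers of $n$, then $Y\prec y$ is equivalent to $\|Y\|_{L^p}=O(n^\varepsilon y)$ for all $p$ and $\varepsilon$. This proviso holds whenever we take expectations below, because $|x_{ij}|=O(\ln n)$.

We put $\langle f\rangle_n=\mathbb Ef(x_{12})$. The law of $x_{12}$ is symmetric, as exchanging the first two alternatives shows. Differential entropy is denoted by $\operatorname{Ent}$.

Finally, write $X=\rho\,\omega$, where $\omega$ lies on the boundary of the convex set and $0<\rho\le1$. Since $\mathbb P(\rho\le t)=t^D$,

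$$\omega_{ij}-x_{ij}\prec n^{-2}.\tag{3}$$

In particular, the inconsistency of $X$ equals the prescribed bound up to $O_\prec(n^{-2})$.

## 3. How far apart are EVM and GMM for a typical matrix?

**Theorem 2.** *Define $\tau>0$ by*

$$\tau^2=1+\frac{h^2}{3}-h\coth h\qquad\text{in Model K},$$

$$\tau^2=\langle x^2\rangle-\frac1{\theta m}+\frac{V}{m(m+\theta V)}\qquad\text{in Model S}.$$

*In either model there are numbers $\tau_n\to\tau$, an exponent $\alpha_0>0$, and a coupling of $X$ with independent standard normal variables $G_1,\dots,G_n$ such that, with probability tending to $1$ as $n\to\infty$,*

$$\max_{i,j}\big|\sqrt n\,\ln\beta_{ij}-\tau_n(G_i-G_j)\big|\le n^{-\alpha_0}.$$

In Model S, positivity of $\tau^2$ follows from (2) and the Cauchy–Schwarz inequality. In Model K it follows from (14) below.

Treating the errors as independent would suggest $\tau^2=\operatorname{Var}_\nu(e^x/m-x)$. This guess is correct in Model K. In Model S it has $V/m^2$ as its last term, and so is too large.

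The proof occupies the rest of this section.

### 3.1. Concentration

**Lemma 3.** *In both models $\mathbb Ex_{12}^2=O(1)$, and for every $p\ge2$ and every Lipschitz function $F$ of $X$,*

$$\|F-\mathbb EF\|_{L^p}\le L_p\sqrt{\ln n}\;\big\||\nabla F|\big\|_{L^{2p}},$$

*where $L_p$ does not depend on $n$ or $F$. Hence, for polynomially bounded gradients, $|\nabla F|\prec y$ implies $F-\mathbb EF\prec y$.*

*Proof.* The first claim is clear in Model K. In Model S put $a_{ij}=x_{ij}+\ln(u_j/u_i)$. Then $\Pi A=X$ and

$$n\lambda=\sum_{i,j}e^{a_{ij}}\ge n^2+|A|^2\ge n^2+|X|^2,$$

so $\mathbb Ex_{12}^2\le2\gamma$.

Symmetry and the zero row sums give $\mathbb Ex_{12}=\mathbb Ex_{12}x_{34}=0$ and $\mathbb Ex_{12}x_{13}=-\mathbb Ex_{12}^2/(n-2)$. By (1), the covariance of $X$ is therefore $\frac n{n-2}\mathbb Ex_{12}^2$ times the identity of $H$.

Klartag [7, Theorem 1.2 and (1.4)] proved that a log-concave law in $\mathbb R^D$ with identity covariance satisfies $\operatorname{Var}F\le L\ln D\;\mathbb E|\nabla F|^2$, with $L$ universal. Apply this to $f=F-\mathbb EF$, and then to $|f|^{p/2}$ for $p=4,8,\dots$. Hölder's inequality gives

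$$\|f\|_{L^p}^2\le\|f\|_{L^{p/2}}^2+O(p^2\ln n)\,\big\||\nabla f|\big\|_{L^p}^2.$$

Induction proves the claim for powers of two, and monotonicity of the norms gives the rest. ∎

Gradients may be estimated using all coordinates $x_{ij}$, $i<j$, because projection onto $H$ only shortens them.

The function $t\mapsto\mathbb P(x_{12}>t)$ is log-concave by Prékopa's theorem [13]. Thus, for $s<t$ and $r\ge0$,

$$\mathbb P\big(x_{12}>t+r(t-s)\big)\le\left(\frac{\mathbb P(x_{12}>t)}{\mathbb P(x_{12}>s)}\right)^r.\tag{4}$$

### 3.2. The distribution of one residual

In this subsection we use the coordinates

$$y_{ij}=x_{ij}+x_{jn}+x_{ni},\qquad i<j\le N:=n-1.$$

They are uniformly distributed on a convex body in $\mathbb R^D$. The matrix $Y=[y_{ij}]$, with $y_{in}=0$, satisfies $\Pi Y=X$.

**Lemma 4.** *In Model K there is $\alpha\in(0,1/10]$ such that, with $\delta=n^{-\alpha}$,*

$$|\langle f\rangle_n-\langle f\rangle|\le\delta\operatorname{Lip}(f)$$

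*for all Lipschitz $f$ on $[-3h,3h]$, and $\max|x_{ij}|\le h(1+\delta/3)$ w.o.p.*

*Proof.* Rescale so that $h=1$. Call a quantity *small* if it is bounded by a negative power of $n$. The conditioning and quantile steps follow [9].

The body lies between $[-1,1]^D$ and $[-3,3]^D$. Let $\mathcal F_r$ be generated by the first $r$ rows of $Y$, and let $E_r=\operatorname{Ent}(y_{ij}\mid\mathcal F_r)$ for $r<i<j\le N$. These numbers are nonincreasing and at most $\ln6$. The chain rule gives

$$D\ln2\le\sum_{r=0}^{N-2}(N-1-r)E_r.$$

Hence $E_{\lceil\sqrt n\rceil}\ge\ln2-O(n^{-1/2})$. We may therefore fix $r<\lceil\sqrt n\rceil$ with $E_r-E_{r+1}=O(n^{-1/2})$.

Take distinct $i,j,l\in(r,N]$. Conditionally on $\mathcal F_r$, let $\Delta$ be the relative entropy of $(y_{ij},y_{jl},y_{li})$ with respect to the product of its marginals. In the chain rule for this triple, condition the second entry on all of row $i$ and the third on all of row $j$. This shows that

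$$\mathbb E\Delta\le2(E_r-E_{r+1})=O(n^{-1/2}).$$

Let $q=n^{-1/12}$. Let $I_{ij}$ be the interval between the conditional $q$- and $(1-q)$-quantiles of $y_{ij}$, with midpoint $\mu_{ij}$ and length $\ell_{ij}$. Suppose the three upper endpoints sum to more than $3$, or the three lower ones to less than $-3$. Then the product law gives mass $q^3$ to a set that is null for the joint law, so $\Delta\ge q^3$. Outside an event of probability $O(n^{-1/4})$ we thus have

$$2|\mu_{ij}+\mu_{jl}+\mu_{li}|\le6-\ell_{ij}-\ell_{jl}-\ell_{li}.\tag{5}$$

In particular, $\mathbb E\ell_{ij}\le2+O(n^{-1/4})$.

Let $\Delta'$ be the relative entropy of the conditional law of $y_{ij}$ with respect to $(1-q)\operatorname{Unif}(I_{ij})+q\operatorname{Unif}[-3,3]$. Then

$$0\le\mathbb E\Delta'\le-E_r+(1-2q)\,\mathbb E\ln\ell_{ij}+O(q\ln n).$$

On $(0,6]$ we have $\ln\ell\le\ln2+(\ell-2)/2-(\ell-2)^2/72$. Therefore $\mathbb E\Delta'$ and $\mathbb E(\ell_{ij}-2)^2$ are small. By (5), so is $\mathbb E|\mu_{ij}+\mu_{jl}+\mu_{li}|$.

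Put $z_{ij}=y_{ij}-\mu_{ij}$. By Pinsker's inequality, $(z_{ij},z_{jl},z_{li})$ is at small total variation distance from the uniform law on $[-1,1]^3$. Any two entries of a row belong to a common triad, so the row averages of $z$ have small second moments. Substitute $y=\mu+z$ in (1), where the omitted indices contribute $O(n^{-1/2})$. We find that $\mathbb E|x_{ij}-z_{ij}|$ is small.

Thus $x_{12}$ can be coupled with a uniform $U\in[-1,1]$ so that $\mathbb E|x_{12}-U|\le s^3$, where $s$ is a negative power of $n$. It follows that

$$\mathbb P(x_{12}>1+s)\le s^2,\qquad\mathbb P(x_{12}>1-2s)\ge s/2-s^2.$$

By (4), $x_{12}\le1+s+3s\ln^2n$ w.o.p. A union bound and a sufficiently small $\alpha$ finish the proof. ∎

**Lemma 5.** *In Model S the law of $x_{12}$ converges weakly to $\nu$, and $\mathbb Ee^{p|x_{12}|}=O(1)$ for every fixed $p$.*

*Proof.* Take $\theta'>\theta$ and temporarily draw the $y_{ij}$ independently from $\nu_{\theta'}$. With probability tending to $1$, all row sums of $[e^{y_{ij}}]$ are at most $n+(n-1)\gamma$, by a fourth moment estimate and a union bound. Then $CI\le\gamma$. By the law of large numbers, the joint density at the sampled point is $\exp(-D(\operatorname{Ent}\nu_{\theta'}+o(1)))$ with probability tending to $1$. So in the $y$-coordinates the body has volume at least $\exp(D(\operatorname{Ent}\nu_{\theta'}-o(1)))$.

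The map $(y_{ij})_{i<j\le N}\mapsto(x_{ij})_{i<j\le N}$ fixes matrices with zero row sums and multiplies matrices $[t_i-t_j]$ by $1/n$. Its determinant is $n^{-(n-2)}=e^{o(D)}$. Subadditivity of entropy, followed by $\theta'\downarrow\theta$, gives

$$\liminf\operatorname{Ent}(x_{12})\ge\operatorname{Ent}\nu.$$

Next, for fixed $T$, Lemma 3 gives

$$nm\ge\lambda\ge\min_i\sum_{l\ne i}\min\{e^{x_{il}},T\}=n\langle\min\{e^x,T\}\rangle_n+O_\prec(\sqrt n).$$

The laws of $x_{12}$ are tight, and every subsequential limit $\nu'$ therefore satisfies $\int\cosh x\,d\nu'\le m$. Also $\operatorname{Ent}\nu'\ge\operatorname{Ent}\nu$. Indeed, relative entropy with respect to the density $e^{-|x|}/2$ is weakly lower semicontinuous, and $\mathbb E|x_{12}|$ converges along the subsequence. These two inequalities show that the relative entropy of $\nu'$ with respect to $\nu$ is at most $0$. Hence $\nu'=\nu$.

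Finally, $\nu(t+1,\infty)/\nu(t,\infty)\to0$ as $t\to\infty$. Weak convergence and (4) give, for large $n$, exponential tails of any prescribed rate. ∎

### 3.3. The eigenvector and row averages

Call a function $f$, possibly depending on $n$, *tame* if it is $C^1$ and $|f|+|f'|\le Le^{L|x|}$ with $L$ independent of $n$. Put

$$R_i(f)=\frac1n\sum_{l\ne i}\big(f(x_{il})-\langle f\rangle_n\big).$$

Since $X\in H$, the functional $R_i$ vanishes on affine functions. Let

$$m_n=\langle e^x\rangle_n,\qquad\zeta_i=R_i(e^x)/m_n,\qquad\zeta_i^*=R_i(e^{-x})/m_n.$$

**Lemma 6.** *In both models, for tame $f$ and $\tilde f$,*

$$R_i(f)\prec n^{-1/2},\qquad\sum_{l\ne i}f(x_{il})R_l(\tilde f)\prec1.\tag{6}$$

*The right and left Perron vectors of $[e^{x_{ij}}]$, and also those of $[e^{\omega_{ij}}]$, can be scaled so that*

$$u_i=1+\zeta_i+O_\prec(n^{-1}),\qquad v_i=1+\zeta_i^*+O_\prec(n^{-1}).\tag{7}$$

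*Proof.* In both models $e^{|x_{ij}|}\prec1$, so the first estimate follows from Lemma 3.

The sum in (6) has $n-1$ partial derivatives of size $O_\prec(n^{-1/2})$, and the remaining ones are $O_\prec(n^{-1})$. Its gradient is thus $O_\prec(1)$. By symmetry its mean is

$$\mathbb E\Big[R_2(\tilde f)\sum_{i\ne2}f(x_{i2})\Big]=n\,\mathbb E\big[R_2(\tilde f)\,R_2(f(-\,\cdot))\big]\prec1.$$

Lemma 3 now gives (6).

Let $B$ be either matrix and put $z_i=1+\zeta_i$. By (3) and (6),

$$(Bz)_i=nm_nz_i(1+\varepsilon_i),\qquad\varepsilon:=\max|\varepsilon_i|\prec n^{-1}.$$

W.o.p. $z$ is positive, so the Perron eigenvalue lies between $nm_n(1-\varepsilon)$ and $nm_n(1+\varepsilon)$. The stochastic matrix $P_{il}=B_{il}z_l/(Bz)_i$ has entries at least $\mu/n$, where $1/\mu\prec1$.

Scale $s_i=u_i/z_i$ to have maximum $1$. The eigenvalue equation gives $|s_i-(Ps)_i|\le3\varepsilon$. Therefore

$$\max s-\min s\le(1-\mu)(\max s-\min s)+6\varepsilon.$$

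This proves (7) for $u$. Transposing $B$ proves it for $v$. ∎

In particular,

$$\ln\beta_{ij}=\zeta_i-\zeta_j+O_\prec(n^{-1}).\tag{8}$$

### 3.4. A criterion for normality

We now integrate by parts over the convex set. For tame $\chi$, let $A_i(X)$ be the skew-symmetric matrix with entries $\chi(x_{il})$, $l\ne i$, in row $i$, and zeros outside row and column $i$. Put $\xi_i=\Pi A_i$. By (1), for distinct $j,l\ne i$,

$$(\xi_i)_{il}=\Big(1-\frac1n\Big)\chi(x_{il})-\frac1n\sum_{k\ne i}\chi(x_{ik}),\qquad(\xi_i)_{jl}=\frac{\chi(x_{ij})-\chi(x_{il})}{n},\tag{9}$$

and the divergence in $H$ is

$$\operatorname{div}\xi_i=\Big(1-\frac2n\Big)\sum_{l\ne i}\chi'(x_{il}).$$

Let $\mathbf n$ be the outer normal at $\omega$, and define

$$\Gamma_i=\frac{\xi_i(\omega)\cdot\mathbf n}{\omega\cdot\mathbf n},\qquad W_i=\frac{D\,\Gamma_i-\operatorname{div}\xi_i(X)}{\sqrt n}.$$

The point $\omega$ has surface density $\omega\cdot\mathbf n/(D\cdot\text{volume})$. For $F$ of class $C^1$, the divergence theorem therefore reads

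$$\mathbb E\big[F\operatorname{div}\xi_i+\xi_i\cdot\nabla F\big](X)=D\,\mathbb E\big[F(\omega)\Gamma_i\big].\tag{10}$$

In Model K, $\omega$ almost surely lies on a single facet, where one triad sum equals $3h$. Then $3h\Gamma_i$ is the corresponding triad sum of $A_i(\omega)$.

In Model S, $\Gamma_i=d\lambda(A_i(\omega))/d\lambda(\omega)$, where

$$d\lambda(A)=\frac{\sum_{j,l}v_ju_le^{\omega_{jl}}a_{jl}}{\sum_jv_ju_j}\tag{11}$$

is the derivative of $\lambda$ at $\omega$. Here $|d\lambda(A)|\le\lambda\max|a_{jl}|$, and convexity gives $d\lambda(\omega)\ge(n-1)\gamma$. Thus $\Gamma_i$ is polynomially bounded in both models.

The next lemma uses the standard Stein–Slepian interpolation; compare [1, 15].

**Lemma 7.** *Let $\chi$, $n^{-1/10}f$ and $n^{-1/10}f'$ be tame, and put $Z_i=\sqrt nR_i(f)$. Suppose that*

$$W_i=Z_i+b_n+O_\prec(n^{-1/2})$$

*with deterministic $b_n$, and that*

$$\tau_n^2:=\langle f'\chi\rangle_n-\langle f'\rangle_n\langle\chi\rangle_n$$

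*has a positive limit. Then $Z$ can be coupled with a standard normal vector $G$ so that $\mathbb E\|Z-\tau_nG\|_\infty\le n^{-1/4}$.*

*Proof.* Taking $F=1$ in (10) gives $\mathbb EW_i=0$, so $b_n\prec n^{-1/2}$. Put

$$T_{ij}=n^{-1/2}\,\xi_i\cdot\nabla Z_j=\frac1n\sum_{l\ne j}f'(x_{jl})(\xi_i)_{jl}.$$

By (6) and (9), $T_{ii}-\tau_n^2\prec n^{-2/5}$, and $T_{ij}\prec n^{-9/10}$ for $j\ne i$. Every row of $T-\tau_n^2I$ therefore has Euclidean norm $O_\prec(n^{-2/5})$.

Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth with $\|\nabla\varphi\|_1\le1$, and let $G$ be independent of $X$. For $s\in(0,\pi/2)$ set

$$\Phi(z)=\sin s\;\mathbb E\,\nabla\varphi(z\cos s+\tau_nG\sin s).$$

Then $\|\Phi\|_1\le1$. Gaussian integration by parts gives

$$\partial_j\Phi_i(z)=\frac{\cos s}{\tau_n}\,\mathbb E\big[G_j\,\partial_i\varphi(z\cos s+\tau_nG\sin s)\big].$$

Hence $\|\Phi(z)-\Phi(z')\|_1\le\|z-z'\|_2/\tau_n$. Moreover, for any matrix $M$,

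$$\Big|\sum_{i,j}M_{ij}\partial_j\Phi_i\Big|\le\frac{\mathbb E\|MG\|_\infty}{\tau_n}\le\frac{\sqrt{2\ln(2n)}}{\tau_n}\max_i\|M_{i\cdot}\|_2.\tag{12}$$

Apply (10) with $F=n^{-1/2}\Phi_i(Z)$ and sum over $i$. By (3), $\|Z(\omega)-Z(X)\|_2\prec n^{-9/10}$. The hypothesis on $W_i$ gives $n^{-1/2}D\Gamma_i\prec n^{1/2}$. We may thus replace $Z(\omega)$ by $Z(X)$ with error $O_\prec(n^{-2/5})$, obtaining

$$\mathbb E\sum_iW_i\Phi_i(Z)=\mathbb E\sum_{i,j}T_{ij}\partial_j\Phi_i(Z)+O_\prec(n^{-2/5}).$$

Together with (12), this gives, uniformly in $\varphi$ and $s$,

$$\frac{d}{ds}\,\mathbb E\varphi(Z\cos s+\tau_nG\sin s)=\mathbb E\big[\tau_n^2\operatorname{div}\Phi(Z)-Z\cdot\Phi(Z)\big]\prec n^{-2/5}.$$

Integration over $s$ shows that $|\mathbb E\varphi(Z)-\mathbb E\varphi(\tau_nG)|\le n^{-1/4}$. By mollification this holds for every function that is $1$-Lipschitz in the maximum norm. Kantorovich–Rubinstein duality supplies the coupling. ∎

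### 3.5. Saaty's index

*Proof of Theorem 2 in Model S.* Let $\theta_n=1/\langle xe^x\rangle_n$. By Lemma 5 and (2), $\theta_n\to\theta$ and $m_n\to m$. Formula (11) gives $\Gamma_i=N_i/S$, where

$$N_i=\sum_{l\ne i}\chi(\omega_{il})\big(v_iu_le^{\omega_{il}}-v_lu_ie^{-\omega_{il}}\big),\qquad S=\sum_{j,l}v_ju_l\,\omega_{jl}e^{\omega_{jl}}.$$

Insert (3) and (7). By (6), the terms of $N_i$ containing $\zeta_l$ or $\zeta_l^*$ sum to $O_\prec(1)$. Hence

$$N_i=2\sum_{l\ne i}\chi(x_{il})\sinh x_{il}+n\langle\chi e^x\rangle_n\zeta_i^*-n\langle\chi e^{-x}\rangle_n\zeta_i+O_\prec(1).$$

Similarly, (6) and then Lemma 3 give

$$S=\sum_{j,l}x_{jl}e^{x_{jl}}+O_\prec(n)=n^2/\theta_n+O_\prec(n).$$

It follows that $W_i=\sqrt nR_i(\mathcal L\chi)+b_n+O_\prec(n^{-1/2})$, with $b_n$ deterministic and

$$\mathcal L\chi=\theta_n\chi\sinh x-\chi'+\frac{\theta_n}{2m_n}\big(\langle\chi e^x\rangle_ne^{-x}-\langle\chi e^{-x}\rangle_ne^x\big).$$

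It remains to choose $\chi$ so that $R_i(\mathcal L\chi)=\zeta_i$. Let $f_1(x)=x$ and $f_2(x)=\cosh x-\int\cosh\,d\nu_{\theta_n}$, and put

$$\chi_k(x)=e^{\theta_n\cosh x}\int_x^\infty f_k(t)e^{-\theta_n\cosh t}\,dt\qquad(k=1,2).$$

Then $\theta_n\chi_k\sinh x-\chi_k'=f_k$. The function $\chi_1$ is even and $\chi_2$ is odd. Both are uniformly bounded, since $f_k(t)=O(\sinh t)$ for $t\ge1$, and so they are tame.

Lemma 5 and integration by parts against $\nu$ give

$$\langle\chi_1\rangle_n\to\langle x^2\rangle,\qquad\langle\chi_1\cosh x\rangle_n\to1/\theta,\qquad\langle\chi_2\sinh x\rangle_n\to V.$$

By parity,

$$\mathcal L\chi_1=x-p_n\sinh x,\qquad\mathcal L\chi_2=q_n\cosh x+\text{const},$$

where $p_n\to1/m$ and $q_n\to1+\theta V/m$. Choose

$$\chi=\frac1{m_n}\Big(\frac{\chi_2}{q_n}-\frac{\chi_1}{p_n}\Big).$$

Then $\mathcal L\chi$ differs from $f=e^x/m_n$ by an affine function, and

$$\tau_n^2=\frac{\langle\chi e^x\rangle_n}{m_n}-\langle\chi\rangle_n\longrightarrow\frac V{m(m+\theta V)}-\frac1{\theta m}+\langle x^2\rangle.$$

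Lemma 7 applies with $Z_i=\sqrt n\,\zeta_i$. Markov's inequality and (8) complete the proof. ∎

### 3.6. Koczkodaj's index

In Model K the constraints act only on residuals close to $\pm h$. We must show that these residuals do not affect the limit.

Take $\delta$ from Lemma 4 and put $\eta=\delta^{1/3}\ge n^{-1/30}$. Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ for $|x|\le h(1-2\eta)$ and to $1$ for $|x|\ge h(1-\eta)$, with $\phi'=O(\eta^{-1})$ and $\phi''=O(\eta^{-2})$.

By Lemmas 3 and 4, the row averages of a bounded $O(\eta^{-1})$-Lipschitz function are w.o.p. within $o(\eta)$ of its $\nu$-mean. Applying this to suitable cutoffs shows that w.o.p.:

(∗) every row has $O(\eta n)$ entries with $|x_{il}|\ge h(1-2\eta)$, and at least three entries below $-h(1-\eta/2)$.

Lemma 3 alone gives only $R_i(\phi)\prec(\eta n)^{-1/2}$, which is too weak. The next lemma gains a factor $\eta$. The idea of deriving concentration from a volume polynomial is related to [11].

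**Lemma 8.** *In Model K, $R_i(\phi)-R_j(\phi)\prec\sqrt{\eta/n}$.*

*Proof.* Rescale so that $h=1$, and consider rows $1$ and $2$. Let $J=\{3,\dots,n\}$ and $d=n-3$.

*Step 1: comparison with two independent rows.* For $j\in J$ put $s_j=\frac1{n-2}\sum_{l\in J}x_{jl}$, which is $O(1/n)$. For $j,l\in J$ and $i=1,2$ define

$$x'_{jl}=x_{jl}-s_j+s_l,\qquad y^i_l=x_{il}+s_l+t_i,\qquad y_0=x_{12}+t_1-t_2,$$

where $t_i$ is chosen so that $\min_ly^i_l=0$. These entries have the same triad sums as $X$.

Identify $\{y:\min y=0\}$, carrying $d$-dimensional volume, with $\mathbb R^J/\mathbb R\mathbf 1$. The change of variables $X\mapsto(X',y^1,y^2,y_0)$ is then a linear isomorphism followed by a translation of $y_0$ depending on the other coordinates. The new variables are therefore uniformly distributed on their range.

By Lemma 4, the event

$$\Omega=\{|x'_{jl}|\le1+\delta,\ \ y^i_l\le2+\delta\ \text{ for all indices}\}$$

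holds w.o.p. Condition on $\Omega$ and on $X'$. Put $b_{jl}=\min\{3+x'_{jl},\,2+\delta\}\in[2-\delta,2+\delta]$ and

$$Q_s=\{y:\ \min y=0,\ \ y_l-y_j\le b_{jl}+s\ \text{ for }j\ne l\}.$$

The constraints not involving $y_0$ say exactly that $y^1,y^2\in Q_0$. The remaining ones confine $y_0$ to an interval of length

$$6-\max_l(y_l^1-y_l^2)+\min_l(y_l^1-y_l^2)\in[2-2\delta,6].$$

Thus $(y^1,y^2)$ has density at most $4$ with respect to two independent uniform points of the same set $Q_0$. All estimates below are uniform in $X'$.

*Step 2: the number of free coordinates.* Let $y$ be uniform in $Q_0$. Let $M\le d$ count its coordinates in $I=[2\delta,2-\delta]$.

For $|s|\le1$ and $y\in[0,2+\delta+s]^J$, a constraint of $Q_s$ can fail only if $y_j<2\delta$ and $y_l>2-\delta+s$. This has two consequences.

First, given which coordinates lie in $I$ and the values of all the others, those in $I$ are independent and uniform.

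Second, $Q_0$ is mapped bijectively onto $Q_s$ by fixing the coordinates below $I$, adding $s$ to those above $I$, and stretching $I$ affinely. Therefore

$$\frac{\operatorname{vol}Q_s}{\operatorname{vol}Q_0}=\mathbb E\Big(1+\frac s{|I|}\Big)^M.$$

In the quotient space, the set of pairs $(s,y)$ with $y\in Q_s$ is convex. By the Brunn–Minkowski inequality, $(\operatorname{vol}Q_s)^{1/d}$ is concave in $s$, and so lies below its tangent at $0$. That is,

$$\mathbb Ez^M\le\Big(1+(z-1)\frac{\mathbb EM}d\Big)^d\qquad(|z-1|\le\tfrac12).$$

Put $K=d-\mathbb EM$ and $z=e^{-r}$, with $|r|\le1/3$. We obtain

$$\mathbb Ee^{r(\mathbb EM-M)}\le e^{K(e^r-1-r)}\le e^{Kr^2}.$$

Taking $r=\pm1/(3\sqrt{1+K})$ shows that $M-\mathbb EM\prec\sqrt{1+K}$.

*Step 3: return to the residuals.* For $|t-1|\le3\eta/4$, the function $1-\phi(\,\cdot-t)$ is supported in $I$. Under the uniform law on $I$ it has variance $O(\eta)$ and mean $\mu=|I|^{-1}\int(1-\phi)$, which does not depend on $t$. Bernstein's inequality and a grid of mesh $n^{-2}$ give, simultaneously for all such $t$,

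$$\sum_{l\in J}\big(1-\phi(y_l-t)\big)=\mu M+O_\prec(\sqrt{\eta n}).\tag{13}$$

By Step 1, these estimates hold for both $y^1$ and $y^2$, with counts $M_1,M_2$ and the same $K$. Lemma 4 and (∗) show that w.o.p. $|t_i-1|\le3\eta/4$ and $d-M_i=O(\eta n)$. Step 2 then forces $K=O(\eta n)$ w.o.p., and hence $M_1-M_2\prec\sqrt{\eta n}$.

Now subtract the two instances of (13) with $t=t_i$. Replacing $y^i_l-t_i=x_{il}+s_l$ by $x_{il}$, and restoring the entries $x_{12}$ and $x_{21}$, costs $O(1/\eta)$. Division by $n$ proves the lemma. ∎

*Proof of Theorem 2 in Model K.* Let $\psi(x)=e^x/m-x-1$. Because $m=(\sinh h)/h$,

$$\langle\psi\rangle=0,\qquad\psi(h)=\psi(-h).$$

Also $\langle e^{2x}\rangle/m^2=h\coth h$ and $\langle xe^x\rangle/m=h\coth h-1$, so

$$\langle\psi^2\rangle=1+\frac{h^2}3-h\coth h=\tau^2.\tag{14}$$

Lemma 4 gives $\zeta_i=(m/m_n)R_i(\psi)=(1+O(\delta))R_i(\psi)$.

Choose $b=O(\eta)$ so that $f=(1-\phi)(\psi-b)$ has $\langle f\rangle=0$. Then

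$$\psi=b+f+(\psi(h)-b)\phi+r,\qquad r=\phi\cdot(\psi-\psi(h)).$$

The equality $\psi(h)=\psi(-h)$ implies that $r'=O(1)$ on $[-3h,3h]$. Moreover, $r'$ vanishes for $|x|\le h(1-2\eta)$. Thus (∗) and Lemma 3 give $R_i(r)\prec\sqrt{\eta/n}$. With $Z_i=\sqrt nR_i(f)$, Lemma 8 and (8) yield

$$\sqrt n\ln\beta_{ij}=Z_i-Z_j+O_\prec(\sqrt\eta).\tag{15}$$

Take $\chi(x)=-\int_{-h}^xf(t)\,dt$, which vanishes for $|x|\ge h(1-\eta)$. Since $\eta^{-2}\le n^{1/10}$, the tameness conditions of Lemma 7 hold.

W.o.p. all entries of $\omega$ are at most $h(1+\delta)$. The three entries of the triad with sum $3h$ are then at least $h(1-2\delta)$. So $\chi$ vanishes at these entries and at their negatives, and $\Gamma_i=0$. Consequently, w.o.p.,

$$W_i=\frac{1-2/n}{\sqrt n}\sum_{l\ne i}f(x_{il})=Z_i+b_n+O(n^{-1/2})$$

with deterministic $b_n$.

Finally, $\langle f'\rangle=0$ and $\langle f'\chi\rangle=\langle f^2\rangle$. By Lemma 4 and (14),

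$$\tau_n^2=\langle f^2\rangle+O(\delta\eta^{-2})=\tau^2+O(\eta).$$

Lemma 7, Markov's inequality and (15) complete the proof. ∎

## 4. The distance between rankings

**Corollary 9.** *In either model, for any prescribed GMM vectors, the following limits hold in probability as $n\to\infty$:*

$$\sqrt n\,(\overline{\mathit{comp}}-1)\to\frac{2\tau}{\sqrt\pi},\qquad\sqrt n\,(1-\underline{\mathit{comp}})\to\frac{2\tau}{\sqrt\pi},$$

$$n\,(\mathit{comp}-1)\to\tau^2,\qquad\sqrt{\frac n{\ln n}}\,(\mathit{compmax}-1)\to2\sqrt2\,\tau.$$

*If also $\max_ig_i\to0$, then $\sqrt n\,MD\to\tau\sqrt{2/\pi}$ in probability.*

*Proof.* The first three indices are averages of $e^{|t|}$, $e^{-|t|}$ and $\cosh t$ at $t=\ln\beta_{ij}$. Use Theorem 2, Taylor's formula and the law of large numbers for averages over pairs, with $\mathbb E|G_1-G_2|=2/\sqrt\pi$ and $\mathbb E(G_1-G_2)^2=2$. The fourth limit follows from $(\max G_i-\min G_i)/\sqrt{\ln n}\to2\sqrt2$.

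For the last claim, $g_i/w_i=\sum_jg_j\beta_{ji}$. Hence, up to an error tending to zero in probability,

$$\sqrt n\,MD=\tau_n\sum_ig_i\Big|G_i-\sum_jg_jG_j\Big|.$$

Since $\sum_ig_i^2\to0$, Chebyshev's inequality gives the limit $\tau\,\mathbb E|G_1|$. ∎

The theorem also gives a typical-case answer to the ordinal question studied in [12].

**Corollary 10.** *In either model let $g_1>\dots>g_n$, and fix $\varepsilon>0$. If all gaps $\ln(g_i/g_{i+1})$ are at least $(2+\varepsilon)\tau\sqrt{\ln n/n}$, then EVM and GMM give the same order with probability tending to $1$. If all gaps are at most $(2-\varepsilon)\tau\sqrt{\ln n/n}$, this probability tends to $0$.*

*Proof.* The orders agree exactly when $\ln\beta_{i+1,i}<\ln(g_i/g_{i+1})$ for every $i$. We have $\max_i(G_{i+1}-G_i)/\sqrt{\ln n}\to2$ in probability, by a union bound from above and by considering disjoint pairs from below. Now apply Theorem 2. ∎

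**Example 11.** For $KI\le1/2$, the worst-case estimate of [10], in the form used in [12], is $MD\le3$. Here $\tau\approx0.0079$, so the asymptotic distance in Corollary 9 is about $0.0063/\sqrt n$. For $CI\le0.1$ we have $\theta\approx4.8$ and $\tau\approx0.13$, and the asymptotic distance is about $0.10/\sqrt n$.

## 5. Summary

At a fixed positive level of Koczkodaj's or Saaty's index, almost every large PC matrix, in the sense of Definition 1, has asymptotically the same compatibility indices between its EVM and GMM vectors. The two-sided relationship sought in [10] thus holds for typical matrices, with matching upper and lower estimates. Expanding the formulas of Theorem 2 at low inconsistency gives

$$\tau\sim\frac{(1-\kappa)^2}{27\sqrt5}\quad\text{as }\kappa\to1,\qquad\tau\sim\sqrt2\,\gamma\quad\text{as }\gamma\to0.$$

The typical distance is therefore quadratic in Koczkodaj's index and linear in Saaty's.

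These results concern comparisons on a continuous, unrestricted scale and the limit $n\to\infty$. They give no explicit error bounds for small matrices, and they do not assert that expert judgments are uniformly distributed. The corresponding law for the discrete scale $1/9,\dots,9$ is not determined here.

## Literature

[1] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2013.

[2] G. Crawford, C. Williams. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29, 1985.

[3] C. Genest, L.-P. Rivest. A statistical look at Saaty's method of estimating pairwise preferences expressed on a ratio scale. *Journal of Mathematical Psychology* 38, 1994.

[4] M. W. Herman, W. W. Koczkodaj. A Monte Carlo study of pairwise comparison. *Information Processing Letters* 57, 1996.

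[5] A. Ishizaka, M. Lusti. How to derive priorities in AHP: a comparative study. *Central European Journal of Operations Research* 14, 2006.

[6] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics* 12, 1961.

[7] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023. arXiv:2303.14938.

[8] W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling* 18, 1993.

[9] G. Kozma, T. Meyerovitch, R. Peled, W. Samotij. What does a typical metric space look like? arXiv:2104.01689.

[10] K. Kułakowski, J. Mazurek, M. Strada. On the similarity between ranking vectors in the pairwise comparison method. arXiv:2010.04778.

[11] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati, J. A. Tropp. Concentration of the intrinsic volumes of a convex body. In *Geometric Aspects of Functional Analysis*, Springer, 2020.

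[12] J. Mazurek, K. Kułakowski, S. Ernst, M. Strada. Some notes on the similarity of priority vectors derived by the eigenvalue method and the geometric mean method. arXiv:2203.06221.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 1973.

[14] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15, 1977.

[15] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[16] N. M. Tran. Pairwise ranking: choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications* 438, 2013.
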